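# The Computational Price of Trajectory Regularization in Fine-Tuning Discrete Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward fine-tuning is meant to keep a model's output distribution close to the pretrained one. Diffusion methods usually penalize the KL divergence between whole trajectories instead, because the two objectives have the same optimum. We show that for black-box rewards they are exponentially far apart in complexity. For the uniform law on $n$ bits, we construct rewards whose corrector has spectral gap at least $n^{-2}$ and whose optimal output law is reached in polynomial time. Yet no policy of size $e^{o(n)}$ with explicit transition probabilities attains more than half of the trajectory optimum, whichever sequential sampler it modifies. For diffusion samplers, a superpolynomial separation persists under a dimension-free log-Sobolev inequality. We also quantify the loss. Given an exact concrete score, polynomially bounded scales and a spectral gap $\mu$ along the reward tilts, a polynomial-time change of a final corrector reaches a tilt at marginal KL $k$ with $\widetilde O(\sqrt{nk/\mu})$ token edits and as much trajectory KL. For constant $\mu$, both bounds are worst-case optimal among polynomial-size policies, up to logarithmic factors.

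## 1 Introduction

Fine-tuning a generative model trades reward against the KL divergence from the pretrained output law. For a diffusion model this *marginal* KL involves intractable likelihoods. It is therefore commonly replaced by the *trajectory* KL, which is a sum of explicit terms over the denoising steps (Fan et al., 2023; Wang et al., 2025). Stochastic control justifies the replacement: a Doob transform of the pretrained process maximizes both objectives (Uehara et al., 2024).

Zekri and Boullé (2025) suggest a different route. They work with the marginal law at a single noise level, and sample it with a corrector, which they view as a gradient flow. Their convergence analysis rests on a log-Sobolev inequality for this corrector. Their objective contains the marginal KL, while their formula for the penalty is the one for trajectories. This raises a question that the control argument leaves open. When the corrector mixes rapidly, so that the optimal output law is easy to sample, are the two objectives also interchangeable for policies that can be computed?

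We prove that they are not. In our setting an unbounded policy can make the two divergences equal for every target, so the gap is purely computational. Our lower bounds use no complexity conjecture. They treat the reward as a black box, and they cover all policies with explicit transition probabilities, however their weights were trained.

**Main contributions.** Below, $n$ is the sequence length and $k$ bounds the marginal KL of the optimal output law.

1) We give a polynomial-time policy that reaches the optimal output law with trajectory KL $\widetilde O(\sqrt{nk/\mu})$, by editing that many tokens of a pretrained sample. It needs an exact concrete score, polynomially bounded scales and a spectral gap $\mu$ along the tilts. The pretrained law need not be a product (Theorem 3.3).

2) We prove an **exponential separation for every sequential sampler** of the uniform law, including diffusions, autoregressive models and latent-variable models. With gap $n^{-2}$ and $k=O(\log n)$, polynomial-size policies can be forced to pay trajectory KL $\Omega(n)$. This is the order of the cost of forcing one fixed output (Theorem 3.4).

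3) We prove a **matching lower bound** $\widetilde\Omega(\sqrt{nk})$ **under a dimension-free log-Sobolev inequality**. It holds for pretrained samplers that treat tokens independently and identically, such as uniform and masked diffusions of the uniform law (Theorem 3.5).

## 2 Background and preliminaries

### 2.1 Related works

**Fine-tuning as stochastic control.** Trajectory regularization underlies DPOK (Fan et al., 2023), DRAKES (Wang et al., 2025) and adjoint matching (Domingo-Enrich et al., 2025; So et al., 2026). It is known to be biased when the initial noise is frozen and correlated with the output. Our policies may change the initial noise too, so this effect plays no role. Moitra et al. (2026) study when alignment is tractable. In our hard instances the aligned law is always easy to sample.

**Computational limits of diffusion.** Ghio et al. (2024) predict, by methods of statistical physics, that diffusions can fail where local Markov chains succeed. Montanari and Vu (2025) prove that denoising diffusions can fail on laws that are easy to sample, assuming an information–computation gap. We obtain unconditional black-box separations with proved functional inequalities, and we bound the whole reward–KL frontier. The gap between the two divergences is a relative of inaccessible entropy (Haitner et al., 2009), where the order of generation is prescribed.

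**Algorithmic transport.** Marton (1986) couples a product law with any law at KL divergence $k$ from it using $O(\sqrt{nk})$ edits. Efficient versions start from a product law, and either take time exponential in $k$ or need a sequential sampler for the target (Etesami et al., 2020; Beigi et al., 2025). We use a spectral gap instead. Flows that escort an annealing path are known (Vaikuntanathan and Jarzynski, 2008; Holderrieth et al., 2025). So are bounds on transport through functional inequalities (Otto and Villani, 2000; Erbar and Maas, 2012; Guo et al., 2025). What we add is a polynomial-time implementation, its trajectory cost and its optimality.

### 2.2 Discrete diffusion

Let $\mathcal X=[m]^n$. The forward process jumps from $x$ to $y$ at rate $Q(x,y)$. Each jump changes one token, and each token jumps at total rate at most one. Let $p$ be the pretrained law at the noise level where the reward $R:\mathcal X\to\mathbb R$ is evaluated. Its concrete score is $s(x)_y=p(y)/p(x)$, for Hamming neighbors $y$ of $x$. Define the tilts
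$$\pi_\beta\propto p\,e^{\beta R},\qquad \beta\in[0,1],\qquad \pi=\pi_1 .$$

**Correctors.** The corrector of $\pi_\beta$ (Campbell et al., 2022) is the reversible chain with rates and Dirichlet form
$$L_\beta(x,y)=Q(x,y)+Q(y,x)\frac{\pi_\beta(y)}{\pi_\beta(x)},\qquad 
\mathcal D_\beta(g)=\sum_{x\ne y}\pi_\beta(x)Q(x,y)\,(g(y)-g(x))^2 .$$
These rates need only $s$ and evaluations of $R$. The corrector has *spectral gap* at least $\mu$ if $\mu\operatorname{Var}_{\pi_\beta}(g)\le\mathcal D_\beta(g)$ for all $g$. The *log-Sobolev inequality* is the stronger statement $\mu\operatorname{Ent}_{\pi_\beta}(g^2)\le\mathcal D_\beta(g)$. A *tau-leaping* step updates all tokens independently, with jump probabilities equal to the rates times the step length.

### 2.3 Fine-tuning with bounded policies

A *sampler* draws $\omega_1,\dots,\omega_H$ in standard Borel spaces, each from a kernel given the past. It outputs a function $X\in\mathcal X$ of the trajectory, whose law we denote by $\mathbb P$. A *policy* replaces the kernels. It has trajectory law $\mathbb Q$ and output law $q$.

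**The two objectives.** We absorb the regularization weight into $R$ and set
$$J_{\rm marg}=\mathbb E_qR-\mathrm{KL}(q\|p),\qquad J_{\rm traj}=\mathbb E_qR-\mathrm{KL}(\mathbb Q\|\mathbb P).$$
Suppose that $X\sim p$ under $\mathbb P$. Let $J^\star=\log\mathbb E_pe^R$, and let $\mathbb Q^\star\propto e^{R(X)}\mathbb P$ be the Doob transform. Then
$$J_{\rm marg}=J^\star-\mathrm{KL}(q\|\pi),\qquad J_{\rm traj}=J^\star-\mathrm{KL}(\mathbb Q\|\mathbb Q^\star).\tag{1}$$

**Definition 2.1.** An *architecture of size $N$* modifies a sampler with $H\le N$ steps and has weights $\theta\in\{0,1\}^N$. Before each step it reads $\theta$ and the history, evaluates $R$ at no more than $N$ adaptively chosen points, and returns the law of the next step. This procedure is deterministic.

The architecture knows the pretrained model, and its computation is otherwise unrestricted. It is fixed before the reward is drawn, but $\theta$ may depend on the reward arbitrarily. Auxiliary noise is allowed as part of the trajectory, where it costs nothing if its law is unchanged. Requiring the law of each step to be explicit is what makes the trajectory KL computable.

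A sampler is *tokenwise* if its trajectory consists of $n$ i.i.d. sequences, and $X_i$ is a fixed function of the $i$-th one. For uniform $p$, uniform and masked diffusions with exact scores and tau-leaping are tokenwise, for any schedule and with any corrector steps. The *policy* is never required to be tokenwise.

## 3 Methods

### 3.1 Fine-tuning through the corrector

**Assumption 3.1.** For every $\beta\in[0,1]$, the corrector of $\pi_\beta$ has spectral gap at least $\mu\in(0,1]$.

**Assumption 3.2.** The score $s$ is exact. For some $\Lambda\ge2$, we have $n,m,1/\mu,\|R\|_\infty\le\Lambda$ and $p\ge e^{-\Lambda}$, and the nonzero jump rates of $L_0$ lie in $[1/\Lambda,\Lambda]$.

Running $L_1$ samples $\pi$, but it can make order $n$ jumps per unit time, most of which cancel. We keep only the net motion. Let $R_\beta=R-\mathbb E_{\pi_\beta}R$ and
$$\varphi_\beta=\int_0^\infty e^{tL_\beta}R_\beta\,dt,\qquad\text{so that}\qquad -L_\beta\varphi_\beta=R_\beta .$$
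This is the differential value function of the corrector, and rollouts estimate it. To keep all rates bounded, we follow the slightly noised path $\rho_\beta=\pi_\beta(I+\eta Q)$, where $\eta=\Lambda^{-7}$ and $Q$ acts as a generator. For $x\neq y$, define
$$\begin{aligned}
G_\beta(x,y)&=\pi_\beta(x)Q(x,y)\,[\varphi_\beta(y)-\varphi_\beta(x)+\eta R_\beta(x)],\\
F_\beta(x,y)&=G_\beta(x,y)-G_\beta(y,x),\qquad v_\beta(x,y)=[F_\beta(x,y)]_+/\rho_\beta(x).
\end{aligned}\tag{2}$$
The rates $v_\beta$ involve $\pi_\beta$ only through ratios between neighbors and through $\varphi_\beta$ and $\mathbb E_{\pi_\beta}R$.

> **Algorithm 1.**
> **Require:** $x\sim p$, a duration $\delta$, a number of steps $J$, and a random seed fixed once and for all.
> **For** $\beta=0,1/J,\dots,(J-1)/J$:
> 1. Estimate $\mathbb E_{\pi_\beta}R$, and $\varphi_\beta$ at $x$ and its neighbors, by rollouts of $L_\beta$ driven by the seed.
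> 2. Insert the estimates in (2) to obtain $\hat v_\beta(x,\cdot)$.
> 3. Update $x$ by tau-leaping, with jump probabilities $(\delta L_0(x,y)+\hat v_\beta(x,y))/J$.
>
> **Output:** $x$.

**Theorem 3.3 (Efficient transport).** *Under Assumptions 3.1 and 3.2, let $k\ge\max\{1,\mathrm{KL}(\pi\|p)\}$. There are $\delta=\Lambda^{-O(1)}$ and $J=\Lambda^{O(1)}$ with the following property. Let $\mathbb P$ draw $x\sim p$ by any sampler and then take $J$ tau-leaping steps of $L_0$, each of length $\delta/J$. Let $\mathbb Q$ replace these steps by Algorithm 1. The algorithm uses $\Lambda^{O(1)}$ arithmetic operations and evaluations of $s$ and $R$. With probability at least $1-e^{-\Lambda}$ over the seed, $\mathrm{KL}(q\|\pi)$ and $|\mathbb E_qR-\mathbb E_\pi R|$ are at most $1/\Lambda$, and*
$$\mathbb E[\text{number of edits}]\le C\sqrt{\frac{nk\log\Lambda}{\mu}},\qquad 
\mathrm{KL}(\mathbb Q\|\mathbb P)\le C\sqrt{\frac{nk}{\mu}}\,\log^{3/2}\Lambda ,$$
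*where $C$ is absolute.*

The corrector steps in $\mathbb P$ move $p$ by at most $1/\Lambda$ in total variation. They preserve $p$ exactly when it is uniform and the noise is uniform.

### 3.2 A lower bound for every sampler

In the lower bounds, $p$ is uniform on $\{\pm1\}^n$ and $Q$ flips each token at rate one. A reward has *scale $k$* if, under $p$, it is distributed as a sum of $k'$ independent uniform signs, for some $k'\in[k/2,k]$. Evaluating $\tanh1$ and $\log\cosh1$ then gives
$$\mathbb E_pR=0,\qquad \mathbb E_\pi R\ge k/3,\qquad \mathrm{KL}(\pi\|p)\le k/3,\qquad J^\star\ge k/5 .\tag{3}$$
In the next two theorems, $\varepsilon\in(0,1)$ is fixed, $N\ge n$, and $c,C>0$ depend only on $\varepsilon$.

**Theorem 3.4 (Every sampler).** *Let $0<\mu\le c$, let $\Gamma=\min\{n,(n/\mu)^{1/3}\}$, and suppose $C\log N\le k\le c\,\Gamma$. There is a random reward of scale $k$ that always satisfies Assumption 3.1 and has the following property. For every sampler with uniform output and every architecture of size $N$, with probability at least $1-2^{-N}$, all weights $\theta$ satisfy*
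$$\mathbb E_qR\le\varepsilon k+\frac{Ck}{\Gamma}\,\mathrm{KL}(\mathbb Q\|\mathbb P).$$

The sequence is split into a clock and several registers, which are scrambled reversibly as the clock advances. The corrector improves a register while it is unscrambled and then carries it along. A policy can find good scrambled registers in the same way, but it cannot choose where they land. It must then force them bit by bit.

### 3.3 A matching bound under a log-Sobolev inequality

**Theorem 3.5 (Dimension-free mixing).** *There is an absolute constant $\mu_0>0$ such that the following holds whenever $C\log N\le k\le cn/\log^6N$. There is a random reward of scale $k$ for which every $\pi_\beta$, $\beta\in[0,1]$, always satisfies the log-Sobolev inequality with constant $\mu_0$. For every tokenwise sampler with uniform output and every architecture of size $N$, with probability at least $1-2^{-N}$, all weights $\theta$ satisfy*
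$$\mathbb E_qR\le\varepsilon k+C\sqrt{\frac kn}\,\log^3N\cdot\mathrm{KL}(\mathbb Q\|\mathbb P).$$

Here some tokens form a key, and the reward asks other tokens to correlate with a hash of the key. A policy either fixes the key early and pays to enforce it, or learns it late and pays to edit the other tokens. A long key that stays frozen would violate the log-Sobolev inequality. We therefore keep two interchangeable keys and build each of them recursively from the same gadget. The resulting keys have little entropy but are expensive to enforce.

## 4 Consequences

Both families satisfy Assumption 3.2 with $\Lambda=\max\{n,1/\mu\}$, whatever the value of $N$. In this section $\varepsilon=1/10$ and $n$ is large.

**Corollary 4.1 (Separation of the objectives).** *In each of the following cases, for every architecture of size $N$ there is a reward on which all weights have $J_{\rm traj}\le J^\star/2$, while Algorithm 1 attains $J_{\rm marg}\ge J^\star-1/n$ in polynomial time.*

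*(i) The sampler is any sampler of the uniform law, the spectral gap is at least $n^{-2}$, $N=e^{\Theta(n)}$ and $J^\star=\Theta(n)$.*

*(ii) The sampler is a tokenwise sampler of the uniform law, the log-Sobolev constant is at least $\mu_0$, $N=e^{\Theta(n^{1/7})}$ and $J^\star=\Theta(n^{1/7})$.*

*Proof.* Take $k=C\log N$ in Theorem 3.4 or 3.5. Choose the constant in $\log N$ small enough that the coefficient of $\mathrm{KL}(\mathbb Q\|\mathbb P)$ is at most one. Then $J_{\rm traj}\le k/10$. Conclude with (1), (3) and Theorem 3.3. ∎

By (1), this means that no policy of size $N$ is close to the Doob transform in KL divergence.

**Corollary 4.2 (Optimality).** *Let $N\geq n$ be polynomial in $n$, and consider policies of size $N$ with $\mathbb E_qR\ge\frac12\mathbb E_\pi R$. They need trajectory KL $\widetilde\Omega(\sqrt{nk})$ in the setting of Theorem 3.5, and $\Omega(\Gamma)$ in that of Theorem 3.4. Up to a factor $\log n$, the same bounds hold for the expected number of edits of any randomized algorithm that maps $x\sim p$ to such an output, using $N$ bits of weights and $N$ reward evaluations.*

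*Proof.* The first claim follows from $\mathbb E_qR\ge k/6>\varepsilon k$. For the second, consider the tokenwise sampler that first draws a uniform sign and a uniform real number for each token, and then flips each sign with probability $1/n$. A policy can run the algorithm on the signs, with the real numbers as its randomness, and force the result at the second step. If the algorithm makes $d$ edits on average, this costs at most $d\log n+2$. ∎

Thus Theorem 3.3 is tight up to logarithms for constant $\mu$, and some polynomial dependence on $1/\mu$ is necessary. At $\mu=n^{-2}$ and $k=\Theta(\log n)$, efficient couplings need $\widetilde\Omega(n)$ edits, although both laws are easy to sample and Marton's coupling uses only $\widetilde O(\sqrt n)$.

## 5 Conclusion

Marginal and trajectory regularization share an optimum, but bounded policies can reach the first while staying far from the second, even when the corrector mixes at a dimension-free rate. This gives a computational reason to pursue methods that work with marginals.

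Our hard rewards are worst-case black boxes, and we make no claim about learned reward models. Algorithm 1 needs an exact score, and its polynomial cost is large. Two questions remain open: the exact dependence on small $\mu$, and whether Theorem 3.5 extends to all samplers.

# Appendix

**Roadmap.** Appendix A collects standard inequalities. Appendix B.1 proves Theorem 3.3. Appendix B.2 gives two lemmas shared by the lower bounds, which are proved in B.3 and B.4. Notation introduced in a subsection is local to it.

## A Additional background details

**Notations.** On a cube, $x^i$ is $x$ with bit $i$ flipped, $\nabla_ig(x)=g(x^i)-g(x)$, and $\odot$ is the entrywise product. In the lower bounds, $\mathcal D_\beta(g)=\sum_i\mathbb E_{\pi_\beta}(\nabla_ig)^2$. We abbreviate $\mathrm{KL}=\mathrm{KL}(\mathbb Q\|\mathbb P)$.

**Standard inequalities.** For background on (F2) and (F3), see Diaconis and Saloff-Coste (1996).

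- **(F1)** For bounded $Z$, $\mathbb E_{\mathbb Q}Z\le\mathrm{KL}+\log\mathbb E_{\mathbb P}e^Z$ (Donsker–Varadhan).
- **(F2)** Under a product law, $\operatorname{Ent}(g^2)$ is at most the sum of the expected entropies in the single factors. The same holds for the variance. A log-Sobolev inequality implies the variance bound with the same right-hand side.
- **(F3)** On the uniform cube, $\operatorname{Ent}(g^2)\le\frac12\sum_i\mathbb E(\nabla_ig)^2$. Reweighting by a function with values in $[1/e,e]$ changes the constant by an absolute factor. For any product law on a cube, $\operatorname{Var}g\le\frac14\sum_i\mathbb E(\nabla_ig)^2$.
- **(F4)** For the uniform law on the points of $\{\pm1\}^w$ with a given sum, $w\ge2$, we have $\operatorname{Ent}(g^2)\le\frac{C\log w}{w}\sum_{i<j}\mathbb E(g(x^{(ij)})-g(x))^2$, where $x^{(ij)}$ swaps two coordinates (Lee and Yau, 1998).
- **(F5)** If $G=\mathbb E[g^2\mid Z]^{1/2}$, then $\operatorname{Ent}(g^2)=\mathbb E\operatorname{Ent}(g^2\mid Z)+\operatorname{Ent}(G^2)$ and $\operatorname{Var}G\le\operatorname{Var}g$. Also $\operatorname{Ent}(G^2)\le2(\max G-\min G)^2$, because $u^2\log u^2-u^2+1\le2(1-u)^2$ on $[0,1]$.
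- **(F6)** If an event $W$ has probability at least $\lambda$, then $\mathbb E(g-\mathbb E[g\mid W])^2\le(1+1/\lambda)\operatorname{Var}g$.

## B Proofs of the results

### B.1 Proof of Theorem 3.3

Let $\kappa_\beta(x,y)=\pi_\beta(x)L_\beta(x,y)$ for $x\ne y$. This quantity is symmetric. Let $\sigma_\beta^2=\operatorname{Var}_{\pi_\beta}R$.

**The exact flow.** We have $\pi_\beta\ge e^{-3\Lambda}$ and $|R_\beta|\le2\Lambda$. The spectral gap therefore gives
$$|e^{tL_\beta}R_\beta(x)|\le2\Lambda\min\{1,e^{3\Lambda/2-\mu t}\}.\tag{4}$$
Hence $\|\varphi_\beta\|_\infty\le4\Lambda^3$ and $|F_\beta|\le9\Lambda^3\kappa_\beta$. Since $\eta n\le1/2$, we also have $\rho_\beta(x)\ge\eta\sum_y\kappa_\beta(x,y)$. So the total rate $\sum_yv_\beta(x,y)$ is at most $U=9\Lambda^3/\eta$.

Under the law $\rho_\beta$, the rates $v_\beta$ produce at $x$ the net inflow
$$\sum_yF_\beta(y,x)=-\pi_\beta(x)L_\beta\varphi_\beta(x)+\eta\,\big((\pi_\beta R_\beta)Q\big)(x)=\partial_\beta\rho_\beta(x),\tag{5}$$
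where we used $\partial_\beta\pi_\beta=\pi_\beta R_\beta$.

**Length of the flow.** We have $\mathcal D_\beta(\varphi_\beta)=\mathbb E_{\pi_\beta}[R_\beta\varphi_\beta]\le\sigma_\beta^2/\mu$. The forward process has total rate at most $n$, so Cauchy–Schwarz gives
$$\sum_{x,y}\rho_\beta(x)v_\beta(x,y)\le\sum_{x,y}|G_\beta(x,y)|\le\sigma_\beta\sqrt{n/\mu}+1 .\tag{6}$$
Next, $\mathrm{KL}(\pi\|p)=\int_0^1\beta\sigma_\beta^2\,d\beta$ and $\sigma_\beta\le\Lambda$. Splitting at $1/\Lambda$ and using Cauchy–Schwarz again,
$$\int_0^1\sigma_\beta\,d\beta\le1+\sqrt{k\log\Lambda}.\tag{7}$$
Since $|\partial_\beta\sigma_\beta^2|\le2\Lambda\sigma_\beta^2$, the Riemann sum with $J\ge2\Lambda$ steps is at most twice this integral.

**Estimation.** Fix an accuracy $\xi=\Lambda^{-O(1)}$. By (4), truncating the integral defining $\varphi_\beta$ at some $S=\Lambda^{O(1)}$ causes an error of at most $\xi/3$. The truncated integral equals $S\,\mathbb E R(x_t)-S\,\mathbb E_{\pi_\beta}R$. Here $t$ is uniform on $[0,S]$ and $(x_t)$ is the corrector started at $x$. The second term cancels in (2). Likewise, $\mathbb ER(x_S)$ from a fixed start is within $\xi/3$ of $\mathbb E_{\pi_\beta}R$.

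The rates of $L_\beta$ may be exponentially large, so we simulate it jump by jump. Jumps with $\pi_\beta(y)\le e\,\pi_\beta(x)$ have total rate at most $n+enm\le4nm$. Every other jump increases $\log\pi_\beta$ by more than one, so at most $3\Lambda$ of them occur in a row. The expected number of jumps up to time $S$ is thus at most $(1+4nmS)(3\Lambda+1)$. By Markov's inequality, stopping each rollout after $\Lambda^{O(1)}$ jumps adds a bias of at most $\xi/3$.

Average $\Lambda^{O(1)}$ rollouts. By Hoeffding's inequality and a union bound over the $m^nJ$ pairs $(x,\beta)$, all estimates are accurate to $\xi$ with probability at least $1-e^{-\Lambda}$ over the seed. In that case $|\hat F_\beta-F_\beta|\le3\xi\kappa_\beta$, and so $\sum_y|\hat v_\beta-v_\beta|(x,y)\le3\xi/\eta$ for every $x$.

**Discretization.** Let $M_\beta$ be the kernel of step 3. A tau-leaping kernel whose jump probabilities sum to $a$ differs from the corresponding Euler kernel by $O(a^2)$ in $\ell_1$. Using (5) and $\|\partial_\beta^2\rho_\beta\|_1\le8\Lambda^2$, we get
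$$\|\rho_\beta M_\beta-\rho_{\beta+1/J}\|_1\le\zeta/J,\qquad \zeta=C(\delta\Lambda^3+\xi/\eta+U^2/J).$$
Choose $\delta,\xi,1/J=\Lambda^{-O(1)}$ so that $\zeta\le\eta/U$. A chain started from $\rho_0$ then stays within $\zeta$ of $\rho_\beta$ in $\ell_1$.

Since $\|\rho_\beta-\pi_\beta\|_1\le2\eta n$, the chain started from $p$ satisfies $\|q-\pi\|_1\le5\eta\Lambda$. This bounds the difference of rewards. The inequality $u\log u-u+1\le|u-1|\max\{1,\log u\}$ gives $\mathrm{KL}(q\|\pi)\le3\Lambda\|q-\pi\|_1\le1/\Lambda$.

**Edits and trajectory KL.** Let $A=\frac1J\sum_\beta\mathbb E\sum_y\hat v_\beta(x_\beta,y)$, where $x_\beta$ is the state of Algorithm 1. Because $p\le2\rho_0$ pointwise, $A$ is at most twice its value for the chain started from $\rho_0$. By (6), (7) and $\zeta U\le1$,
$$A\le C\sqrt{nk\log\Lambda/\mu}.$$
The expected number of edits is at most $A+\delta\Lambda^3$.

For one token and one step, let $P_y=\delta L_0(x,y)/J$ and $w_y=\hat v_\beta(x,y)/J$. The probability of staying put decreases, so its term in the KL is nonpositive. The remaining terms satisfy
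$$\sum_y(P_y+w_y)\log(1+w_y/P_y)\le\sum_yw_y\big(1+\log(1+w_y/P_y)\big).$$
If $w_y>0$, then $L_0(x,y)\ge1/\Lambda$, so $w_y/P_y\le\Lambda^{O(1)}$. The chain rule gives $\mathrm{KL}\le CA\log\Lambda$. ∎

### B.2 Technical lemmas

Both hard rewards are first defined on *logical bits*. Each logical bit $e$ is then represented as the product of its own group of $M_e$ tokens. The reward ignores any leftover tokens.

**Lemma B.1 (Parity encoding).** *Suppose a law on logical bits satisfies $\operatorname{Ent}(g^2)\le C_0\sum_eM_e\,\mathbb E(\nabla_eg)^2$ for all $g$. Let the tokens be uniform given the logical bits. Then the law of the tokens satisfies $\operatorname{Ent}(g^2)\le(C_0+2)\sum_i\mathbb E(\nabla_ig)^2$. The same implication holds for variances.*

*Proof.* Condition on the logical bits $z$, and fix a token $j$ in a group. The other tokens of the group are uniform, and flipping one of them, $i$, forces $j$ to flip. The resulting point $x'$ has the same conditional law as $x$, and
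$$(g(x)-g(x'))^2\le2(\nabla_ig(x))^2+2(\nabla_jg(x'))^2 .$$
Apply (F3), average over $j$, and use (F2) across the groups and leftover tokens. This gives $\mathbb E\operatorname{Ent}(g^2\mid z)\le2\sum_i\mathbb E(\nabla_ig)^2$.

Let $G=\mathbb E[g^2\mid z]^{1/2}$. For each token $i$ in group $e$, the triangle inequality gives $(\nabla_eG)^2\le\mathbb E[(\nabla_ig)^2\mid z]$. Sum over $i$ and apply (F5). For variances, use $G=\mathbb E[g\mid z]$. ∎

Each reward will be built from a table $f$ of independent uniform entries. To handle weights that depend on $f$, we use the multi-instance method from time–space tradeoffs (see Chung et al., 2020).

Fix $\theta$ and run the policy $N$ times independently, with the same $f$. Treat each output as a last reward query, so that there are at most $2N^3$ queries in all. Each query reveals, one at a time, the entries used to evaluate $R$. Further entries may be revealed adaptively at the end of a run. Given everything seen so far, the unrevealed entries remain independent and uniform. Let $\mathcal F_r$ be the information available after run $r$.

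**Lemma B.2 (Arbitrary weights).** *Suppose that for each $\theta$ there are events $\mathcal B_r\in\mathcal F_r$ with $\Pr(\mathcal B_r\mid\mathcal F_{r-1})\le e^{-3/\varepsilon}$. Then, with probability at least $1-2^{-N}$ over $f$, every $\theta$ has a run $r$ with $\Pr(\mathcal B_r\mid f)\le\varepsilon$.*

*Proof.* Let $Z=(3/\varepsilon)\sum_r\mathbf 1_{\mathcal B_r}$. Then $\mathbb Ee^Z\le2^N$. By Markov's inequality and a union bound, with probability at least $1-2^{-N}$ we have $\mathbb E[e^Z\mid f]\le8^N$ for all $\theta$. Jensen's inequality then gives $\mathbb E[Z\mid f]\le3N$. ∎

Given $f$, $\theta$ and the earlier runs, run $r$ has law $\mathbb Q$. Its queries are functions of its trajectory, so they are also defined along trajectories drawn from $\mathbb P$. We always apply (F1) under this conditioning. We prove both lower bounds with $4\varepsilon$ in place of $\varepsilon$, which suffices.

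### B.3 Proof of Theorem 3.4

The construction combines a diffusing clock, as in Brownian computation (Bennett, 1982), with the Thorp shuffle (see Morris et al., 2009).

**The reward.** Let $K$ be the least power of two with $K\ge3/\varepsilon$. Let $T=\lfloor k/K\rfloor$, and let $b\ge T$ be a power of two chosen below. There are $K$ registers $z^a\in\{\pm1\}^b$ and a clock $t\in\{0,\dots,\tau-1\}$, where $\tau=2K^2b$. The clock is stored in a Gray code, so consecutive values differ in one bit. Split its range into consecutive windows $W_1,\dots,W_K$ of length $2Kb$.

The tick between $t$ and $t+1$ addresses register bit number $t\bmod Kb$, which belongs to some register $a$. If $t,t+1\in W_a$, the tick does nothing. Otherwise it multiplies that bit by $f_t(v)\in\{\pm1\}$, where $v$ lists the other $b-1$ bits of the register. Each tick is an involution.

Define permutations $U_t^a$ of $\{\pm1\}^b$ by setting $U_t^a=\mathrm{id}$ for $t\in W_a$ and applying the ticks in both directions. Put
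$$u^a=(U_t^a)^{-1}z^a,\qquad R=\sum_{a=1}^K\sum_{j=1}^Tu_j^a .$$
This reward has scale $k$. Under $\pi_\beta$, the clock is uniform, and the clock and all bits of $u^1,\dots,u^K$ are independent.

**Spectral gap.** Let $\mathcal D=\sum_e\mathbb E(\nabla_eg)^2$, summed over logical bits. The states $(t,u)$ and $(t+1,u)$ differ in one clock bit and at most one register bit. Passing through a common neighbor if needed, the squared difference of $g$ is at most twice the sum of $\sum_e(\nabla_eg)^2$ over these two states. Therefore
$$\mathbb E\operatorname{Var}_tg\le\tau\sum_t\mathbb E\,(g(t+1,u)-g(t,u))^2\le4\tau^2\mathcal D .$$
Let $\Pi g$ be the average of $g$ over $t\in W_a$, with $u$ fixed. By (F6), $\mathbb E(g-\Pi g)^2\le(1+K)\,\mathbb E\operatorname{Var}_tg$. On $W_a$, flipping a bit of $u^a$ is a single logical flip, so (F3) gives $\mathbb E\operatorname{Var}_{u^a}\Pi g\le K\mathcal D$. These two bounds control $\mathbb E\operatorname{Var}_{u^a}g$. By (F2), $\operatorname{Var}g\le C_1b^2\mathcal D$, where $C_1$ depends only on $\varepsilon$.

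Encode each logical bit by $M=\lceil2C_1\mu b^2\rceil$ tokens. For $\mu\le1/4$, Lemma B.1 gives a spectral gap of at least $\mu$. Let $b$ be the largest power of two below $c_1\Gamma$. For small $c_1$, the construction uses at most $2MKb\le n$ tokens. With suitable $c$ and $C$, the range of $k$ ensures that $b\ge T$ and that $T$ is at least a large multiple of $\log N$.

**Strands.** A *strand* of register $a$ is a sequence $(U_t^au)_t$. It is *high* if $\sum_{j\le T}u_j\ge\varepsilon T$. Each entry $f_t(v)$ is used by exactly two strands, and revealing the entry *touches* both. A query reveals at most $\tau$ entries. A clock value is *far* for register $a$ if its distance to $W_a$ is at least $2Kb$.

Suppose an entry $f_t(v)$ is about to be revealed, and let $z$ be one of its two register states at clock value $t$. Define the *free walk* through $(t,z)$ by replacing each active tick with a fair coin. A path that uses no revealed entry is the strand through $(t,z)$ with exactly its free-walk probability. Hence the conditional probability that this strand is untouched so far and has a given property is at most the free-walk probability of that property.

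Any $Kb$ consecutive ticks outside $W_a$ make the free walk uniform. This leaves two cases:

- (a) If $\operatorname{dist}(t,W_a)\ge Kb$, its value $u$ on $W_a$ is uniform.
- (b) Otherwise, its value at each far clock value is uniform.

**The bad event.** Let $\nu_h^a$ be the law under $\mathbb P$ of the output's register $a$, given $\omega_{\le h}$. Let $\mathcal B_r$ be the event that a query of run $r$, made after $h$ steps, touches a strand for the first time, and that

- in case (a), the strand is high, or
- in case (b), one of its values at a far clock value has $\nu_h^a$-mass above $2^{-b/2}$.

At the end of the run, reveal in full all strands touched by its queries. Then $\mathcal B_r\in\mathcal F_r$, and the total number of revealed entries is $N^{O(1)}$. At most $2^{b/2}$ values have mass above $2^{-b/2}$. With Hoeffding's inequality, this gives
$$\Pr(\mathcal B_r\mid\mathcal F_{r-1})\le N^{O(1)}\big(e^{-\varepsilon^2T/2}+2^{-b/2}\big)\le e^{-3/\varepsilon}.$$
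Fix $f$, $\theta$ and $r$ as in Lemma B.2.

**Bounding the reward.** Let $\mathcal E$ be the following event. For some $a$ and $h$, the output's register $a$ has $\nu_h^a$-mass at most $2^{-b/2}$, and it equals a value of a strand that was touched before $\omega_{h+1}$ was drawn. Earlier runs are included, and for $h=H$ so is the last query. For each $h$ there are $N^{O(1)}$ such values, all determined by $\omega_{\le h}$. So $\mathbb P(\mathcal E)\le N^{O(1)}2^{-b/2}\le2^{-b/4}$. Applying (F1) to $(b/4)\log2\cdot\mathbf 1_{\mathcal E}$ gives
$$\mathbb Q(\mathcal E)\le6(\mathrm{KL}+1)/b .$$

Suppose that the output's clock is far for register $a$ and that this register lies on a high strand. The last query touches that strand. If it was touched before run $r$, then $\mathcal E$ holds with $h=0$, since $\nu_0^a$ is uniform. If it was first touched in run $r$, then $\mathcal B_r$ or $\mathcal E$ holds.

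Every clock value is far for all but at most three registers. Hence $R\le3T+\varepsilon KT$ outside $\mathcal B_r\cup\mathcal E$, and
$$\mathbb E_qR\le3T+\varepsilon KT+KT\Big(\varepsilon+\frac{6(\mathrm{KL}+1)}b\Big)\le4\varepsilon k+\frac{6k}{b}\,\mathrm{KL}.$$
Since $b\ge c_1\Gamma/2$, the theorem follows. ∎

### B.4 Proof of Theorem 3.5

We construct the reward, prove the log-Sobolev inequality, and then bound the reward of a policy.

#### B.4.1 Construction

The reward is built from hash trees (Merkle, 1987) in which each node has two interchangeable keys.

**Parameters.** Let $T$ be a power of two that is a large multiple of $\log N$, up to a factor of two. Let $K=\lfloor k/T\rfloor$ and $\gamma=\varepsilon^2/1024$. Let $A$ be the largest power of two with $C_1KT^7A^2\le n$, where $C_1$ is large and depends on $\varepsilon$. The range of $k$ ensures $K\ge1$ and $A\ge2$. Moreover, $A\ge c\sqrt{n/k}/T^3$.

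Set $A_0=1$ and $A_{i+1}=\min\{2A_i^2,A\}$. Let $D$ be the first index with $A_D=A$. Then $2^D\le2\log_2n\le T$. Put $a_i=A/A_i$ and, for $i<D$,
$$b_i=A_{i+1}/A_i,\qquad w_i=a_i^2+1,\qquad M_i=T^4b_i .$$
Each $w_i$ is odd, $b_ia_{i+1}=a_i$, and $a_ib_i\le2A$. Finally, let $\delta_*=\varepsilon\gamma/(20T^5A)$ and $M_D=\lceil1/\delta_*\rceil$.

**Trees.** There are $K$ trees of depth $D$, and each node has a *label* in $\{\pm1\}^T$. A leaf consists of $T$ logical bits, which form its label. A node $v$ at depth $i<D$ has a Gray-coded clock $t\in\{0,\dots,4T-1\}$ and two *sides* $s\in\{1,2\}$. Each side has

- $b_i$ children, whose labels together form the *key* $\kappa^s$;
- a *payload* $y^s$, made of $T$ chunks of $w_i$ logical bits.

Let $\eta^s=y^s\odot f_{v,s}(\kappa^s)$, where the entry $f_{v,s}(\kappa^s)$ is uniform in $\{\pm1\}^{Tw_i}$. Bit $j\in[T]$ of the label of $v$ is the majority of chunk $\eta_j^1$ if $t\ge T+j$, and of chunk $\eta_j^2$ otherwise. So each side is unused for at least a quarter of the clock values, and a tick changes the side of at most one label bit. The reward is the sum of the label bits of the $K$ roots.

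**Size.** Logical bits at depth $i$ are encoded by $M_i$ tokens each. A tree has $2^iA_i$ nodes at depth $i$, and for $i<D$ each has at most $5Ta_i^2$ logical bits. Its internal nodes therefore use at most
$$\sum_{i<D}5\cdot2^iT^5A\,a_ib_i\le10\,T^6A^2\tag{8}$$
tokens. Its leaves use at most $T^2AM_D$ tokens. For large $C_1$, the $K$ trees fit into $n$ tokens.

**A change of variables.** Let $\xi_v=(t,\eta^1,\eta^2)$ for an internal node, and let $\xi_v$ be the label for a leaf. Working upward from the leaves shows that the map from logical bits to $(\xi_v)_v$ is a bijection. The label of $v$ is a function of $\xi_v$ alone. When $\xi_v$ is uniform, the label is uniform and independent of the clock. Hence $R$ has scale $k$. Under $\pi_\beta$ the $\xi_v$ are independent, and they are uniform except at the roots.

#### B.4.2 The log-Sobolev inequality

In this part all constants are absolute, and we may assume $g\ge0$.

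**Lemma B.3 (Half-cube).** *For odd $w\ge3$, the uniform law on $\{x\in\{\pm1\}^w:\sum_jx_j>0\}$ satisfies*
$$\operatorname{Ent}(g^2)\le C\log w\cdot\mathbb E\sum_{j:\,x_j=-1}(\nabla_jg)^2 .$$

*Proof.* Apply (F5) with $Z=\sum_jx_j$. Two points related by a swap have a common neighbor, reached from each by flipping a $-1$. So (F4) bounds the conditional entropy by the stated right-hand side.

Extend $G$ to the whole cube as $G(|Z|)$. By (F3),
$$\operatorname{Ent}(G^2)\le\mathbb E\sum_{j:\,x_j=-1}(G(Z+2)-G(Z))^2 .$$
Flipping a uniformly chosen $-1$ maps the uniform law on one level to the uniform law on the next. By the triangle inequality, the last display is at most $\mathbb E\sum_{j:x_j=-1}(\nabla_jg)^2$. ∎

**Lemma B.4 (One node).** *Let $\nu$ be the uniform law of $\xi=(t,\eta^1,\eta^2)$, either conditioned on the label or tilted by $\exp(\beta\sum_j\mathrm{label}_j)$ with $\beta\in[0,1]$. Then*
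$$\operatorname{Ent}_\nu(g^2)\le CT^3\sum_e\mathbb E_\nu\big[(\nabla_eg)^2\,\mathbf 1\{\xi^e\in\operatorname{supp}\nu\}\big].$$

*Proof.* The clock is uniform under $\nu$. Given $t$, the law $\nu_t$ of the chunks is a product of cubes, half-cubes and boundedly tilted cubes. By (F2), (F3), Lemma B.3 and $\log w_i\le T$, it satisfies a log-Sobolev inequality with factor $CT$ that uses only flips within the support.

Write $g_t=g(t,\cdot)$ and $G_t=\|g_t\|_{L^2(\nu_t)}$. The laws $\nu_t$ and $\nu_{t+1}$ differ at most in which of two chunks carries a certain weight. Weighting both chunks gives a law $\nu'$ with $\nu'\le2\nu_t$ and $\nu'\le2\nu_{t+1}$. (If the two laws agree, take $\nu'=\nu_t$.) Since $g\ge0$, we have $\mathbb E_{\nu_t}(g_t-G_t)^2\le2\operatorname{Var}_{\nu_t}g_t$. The triangle inequality in $L^2(\nu')$ now gives
$$(G_{t+1}-G_t)^2\le C\big(\operatorname{Var}_{\nu_t}g_t+\operatorname{Var}_{\nu_{t+1}}g_{t+1}+\mathbb E_{\nu'}(g_{t+1}-g_t)^2\big).$$
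By (F5), $\operatorname{Ent}(G^2)\le8T\sum_t(G_{t+1}-G_t)^2$. The sum over $t$ and the variance bound each contribute a further factor $CT$. ∎

**Assembling the nodes.** Let $\mathcal D_v=\sum_e\mathbb E(\nabla_eg)^2$, summed over the logical bits of $v$ in the original coordinates. If flipping such a bit preserves the label of $v$, or if $v$ is a root, then it flips one bit of $\xi_v$ and changes no other $\xi$. So for a root, Lemma B.4 gives $\mathbb E\operatorname{Ent}_{\xi_v}(g^2)\le CT^3\mathcal D_v$.

Now let $v$ be a child of $u$ on side $s$. Apply (F5), conditioning on the label of $v$. On the cube of labels, (F3) gives $\operatorname{Ent}(G^2)\le2T\operatorname{Var}G$. With Lemma B.4, we obtain
$$\mathbb E\operatorname{Ent}_{\xi_v}(g^2)\le CT^3\mathcal D_v+2T\,\mathbb E\operatorname{Var}_{\xi_v}g .\tag{9}$$

Let $\Pi g$ be the average of $g$ over those $\xi_u$ that have the current label and leave side $s$ unused, with all other $\xi$ fixed. By (F6) and Lemma B.4,
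$$\mathbb E(g-\Pi g)^2\le CT^3\mathcal D_u .$$
On this set of $\xi_u$, flipping a logical bit $e$ of $v$ has two effects. It flips bit $e$ of $\xi_v$, and it multiplies $\eta_u^s$ by a string that does not depend on $\xi_u$. The second effect only permutes the set over which we average. Hence flipping bit $e$ of $\xi_v$ changes $\Pi g$ by $\Pi(\nabla_eg)$. Since $\mathbb E\,\Pi[(\nabla_eg)^2]\le4\,\mathbb E(\nabla_eg)^2$, (F3) gives $\mathbb E\operatorname{Var}_{\xi_v}\Pi g\le\mathcal D_v$. It follows that
$$\mathbb E\operatorname{Var}_{\xi_v}g\le CT^3\mathcal D_u+2\mathcal D_v .$$

Insert this in (9) and sum over the nodes using (F2). A node at depth $i<D$ has $2b_i$ children, and $M_D\ge T^3$. Therefore
$$\operatorname{Ent}(g^2)\le C\sum_vM_{\operatorname{depth}(v)}\,\mathcal D_v .$$
Lemma B.1 turns this into a log-Sobolev inequality for the tokens, with an absolute constant $\mu_0$. It holds for every $f$ and every $\beta\in[0,1]$.

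#### B.4.3 Main proof

**The critical step.** Under $\mathbb P$, let $\delta_h$ be the error probability of the best guess of a token $X_i$ given $\omega_{\le h}$. The sampler is tokenwise, so this does not depend on $i$. We have $\delta_0=1/2$ and $\delta_H=0$. Let $h_*$ be the first step with $\delta_{h_*}\le\delta_*$, and let $Y$ be the vector of best guesses at that step.

In run $r$, call a query *early* if it is made before $\omega_{h_*}$ is drawn, including all queries of earlier runs. The other queries of the run are *late*. Every late query is made when $Y$ and all early queries are known. Define

- $\mathsf E$, the number of tokens of internal nodes at which $X$ and $Y$ differ;
- $\mathsf S$, the number of leaves whose label in $X$ equals their label in some early query.

**Both counts cost trajectory KL.** Under $\mathbb P$, $\mathsf E$ is binomial with success probability at most $\delta_*$. By (8) and (F1),
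$$\mathbb E_{\mathbb Q}\mathsf E\le\mathrm{KL}+20\,\delta_*KT^6A^2=\mathrm{KL}+\varepsilon\gamma KTA .\tag{10}$$

Next, condition on $\omega_{<h_*}$. The early queries are then fixed, and under $\mathbb P$ the tokens are independent, with means $m_i$. A logical bit takes a prescribed value with probability at most $(1+\prod_i|m_i|)/2$, where the product runs over its group. Let $V_v$ be the product of these bounds over the $T$ bits of a leaf $v$.

Without the conditioning, the $m_i$ are independent and $\mathbb E_{\mathbb P}|m_i|=1-2\delta_{h_*-1}\le1-2\delta_*$. So the $V_v$ are independent, and
$$\mathbb E_{\mathbb P}V_v\le\big((1+e^{-2})/2\big)^T\le e^{-T/2}.$$
There are at most $2N^3$ early queries and at most $n$ leaves. Hence
$$\mathbb E_{\mathbb P}e^{T\mathsf S/4}\le\mathbb E_{\mathbb P}\prod_v\big(1+2N^3e^{T/4}V_v\big)\le(1+2N^3e^{-T/4})^n\le e .$$
By (F1),
$$\tfrac T4\,\mathbb E_{\mathbb Q}\mathsf S\le\mathrm{KL}+1 .\tag{11}$$

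**A fresh hash is expensive to match.** Consider an entry $\phi=f_{v,s}(\kappa)$ first revealed at a late query, with $v$ at depth $i$. Write $w=w_i$, and let $\hat y$ be the payload of this side as read from $Y$. Given $\ell\in\{\pm1\}^T$ and an interval $I\subseteq[T]$, call $\phi$ *cheap* if some $y$ at Hamming distance less than $\gamma T\sqrt w$ from $\hat y$ satisfies
$$\sum_{j\in I}\ell_j\operatorname{maj}(y_j\odot\phi_j)\ge\varepsilon T/2 .\tag{12}$$

The inner products $o_j=\langle\hat y_j,\phi_j\rangle$ are independent sums of $w$ uniform signs. They take only odd values, each with probability at most $w^{-1/2}$. So $\Pr(|o_j|\le\varepsilon\sqrt w/64)\le\varepsilon/32$. By Hoeffding's inequality, except with probability $2e^{-\varepsilon^2T/512}$,

- $\sum_{j\in I}\ell_j\operatorname{sign}o_j\le\varepsilon T/8$, and
- at most $\varepsilon T/16$ chunks have $|o_j|\le\varepsilon\sqrt w/64$.

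In that case (12) requires changing at least $3\varepsilon T/16$ majorities. At least $\varepsilon T/8$ of them need more than $\varepsilon\sqrt w/128$ flips each. The total exceeds $\gamma T\sqrt w$, so $\phi$ is not cheap.

Let $\mathcal B_r$ be the event that some such entry is cheap for some $I$, with $\ell$ equal either to the all-ones string or to the label of $v$ in an early query. A union bound gives
$$\Pr(\mathcal B_r\mid\mathcal F_{r-1})\le N^{O(1)}T^2e^{-\varepsilon^2T/512}\le e^{-3/\varepsilon}.$$
Fix $f$, $\theta$ and $r$ as in Lemma B.2.

**Descending the trees.** Call a root *pinned* if its label in $X$ sums to at least $\varepsilon T$. Call any other node pinned if its label in $X$ equals its label in some early query. We claim that, outside $\mathcal B_r$, the subtree of a pinned node at depth $i$ contributes at least $\gamma Ta_i$ to $\mathsf E+\frac T4\mathsf S$.

A pinned leaf contributes $T/4\ge\gamma Ta_D$. A pinned internal node has a side whose payload and key in $X$ satisfy (12), where $I$ is the set of label bits supplied by that side. For a root, take $\ell$ to be all ones and choose the side with the larger sum. Otherwise, take $\ell$ to be the node's label and choose the side that supplies more bits. There are two cases.

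- *The key of this side in $X$ occurs there in an early query.* Then its $b_i$ children are pinned. By induction they contribute at least $b_i\gamma Ta_{i+1}=\gamma Ta_i$.
- *It does not.* Since $X$ is itself a late query, the entry is first revealed at a late query, and it is not cheap. So the payloads in $X$ and $Y$ differ in at least $\gamma T\sqrt{w_i}\ge\gamma Ta_i$ logical bits, and hence in at least that many tokens.

This proves the claim.

**Conclusion.** Let $W$ be the number of pinned roots. Then $R\le\varepsilon KT+TW$, and $\gamma TA\,W\le\mathsf E+\frac T4\mathsf S$ outside $\mathcal B_r$. By (10) and (11),
$$\mathbb E_qR\le\varepsilon KT+KT\Pr(\mathcal B_r\mid f)+\varepsilon KT+\frac{2\,\mathrm{KL}+1}{\gamma A}\le4\varepsilon k+\frac{2\,\mathrm{KL}}{\gamma A},$$
where we used $T\ge1/(\varepsilon\gamma)$. Since $A\ge c\sqrt{n/k}/T^3$ and $T=O(\log N)$, the theorem follows. ∎
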